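\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dfc}{def}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Global Pareto Front Tracing Without Convexity or Invertible Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating the optimality conditions of weighted sums gives a system of partial differential equations for Pareto optimal solutions. L\"ohken, Bolten, Gottschalk and Klamroth proved that it has a unique solution on the whole weight space if every weighted sum is strictly convex and has a minimizer with invertible Hessian. We assume that the minimizer is the only stationary point. We show that convexity and invertibility then each suffice alone, and that neither is needed for objectives of class $C^{n+1}$ in $n$ variables. Solutions are understood as uniform limits of curves whose error in the equation tends to zero. They are classical wherever the Hessian is invertible, and they can be nowhere differentiable otherwise. The main step is that, for $C^{n+1}$ objectives, every continuous branch of stationary points is such a solution. This fails for $C^n$ objectives for every $n\ge2$. We also show when the singular system yields the derivative of the Pareto front, and we give an error bound for a damped Euler method on convex problems with singular Hessians.
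\end{abstract}

\section{Introduction}

We study the trade-offs between $p\ge 2$ objectives in the problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\R^n}\ f(x)=(f_1(x),\dots,f_p(x)),
\end{equation}
where $f$ is always at least of class $C^2$. Minimizing a weighted sum of the objectives gives one Pareto optimal solution. To obtain many, one can differentiate the optimality condition with respect to the weights and integrate the resulting equations from a known solution. \citet{bolten} did this for two objectives, and \citet{loehken} extended the method to arbitrary $p$. The global tracing theorem of the latter paper gives existence, uniqueness and Pareto optimality on the whole weight space.

That theorem requires strictly convex weighted sums whose Hessians are invertible at the minimizers. Both requirements matter in the experiments of \citet{loehken}. Their integration stops at nearly singular Hessians, and their WFG test problems are not convex.

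Singular Hessians are the harder obstacle. The implicit function theorem is lost, and so is its conclusion: even for strictly convex $C^\infty$ objectives, the minimizer can be a nowhere differentiable function of the weights (Section~\ref{sec:rough}). A theorem without invertibility therefore needs a wider notion of solution. We admit uniform limits of curves that satisfy the equations up to an error tending to zero in $L^1$.

Our main result is Theorem~\ref{thm:global}. Suppose that each weighted sum has a minimizer and no other stationary point. Then the minimizers form the unique global solution if $f\in C^{n+1}$, with no condition on convexity or on the rank of the Hessian. For $f\in C^2$, either convexity or invertibility is enough. The theorem contains that of \citet{loehken}. It rests on Theorem~\ref{thm:local}, which identifies all solutions for $f\in C^{n+1}$ and in which the order $n+1$ is optimal. We add results on the derivative of the front and on numerical integration.

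Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:tracing} contains the theory and Section~\ref{sec:numerics} the integration scheme. Section~\ref{sec:examples} gives examples, including those for optimality, and Section~\ref{sec:conclusions} lists open questions.

\section{Mathematical Background and Related Work}\label{sec:background}

\subsection{Weighted Sum Scalarization}

A point $x$ is \emph{Pareto optimal} for \eqref{eq:MOP} if no $x'$ satisfies $f(x')\le f(x)$ componentwise and $f(x')\neq f(x)$. Put $d=p-1$ and
\[
\Lambda=\Big\{\lambda\in\R^d:\ \lambda_1,\dots,\lambda_d>0,\ \ \lambda_p:=1-\sum_{i=1}^d\lambda_i>0\Big\}.
\]
With $g=(f_1-f_p,\dots,f_d-f_p)$, the weighted sum is $f_\lambda=\sum_{i=1}^p\lambda_if_i=f_p+\lambda^\top g$. Its global minimizers are Pareto optimal because all weights are positive. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and set
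\[
F(x,\lambda)=\nabla f_\lambda(x),\qquad H(x,\lambda)=\nabla^2f_\lambda(x),\qquad B(x)=Dg(x)^\top\in\R^{n\times d}.
\]
Thus $F(x,\lambda+\nu)=F(x,\lambda)+B(x)\nu$. Formal differentiation of $F(x(\lambda),\lambda)=0$ gives the tracing system
\begin{equation}\label{eq:pde}
H(x(\lambda),\lambda)\,Dx(\lambda)=-B(x(\lambda)).
\end{equation}
The result that we improve is the following.

\begin{theorem}[{\citealp[Theorem~3.2]{loehken}}]\label{thm:source}
For every $\lambda\in\Lambda$, let $f_\lambda$ be strictly convex with a minimizer $x(\lambda)$, and let $H(x(\lambda),\lambda)$ be invertible. Then $x$ is of class $C^1$ and takes Pareto optimal values. For any $\lambda^0\in\Lambda$, it is the only solution of \eqref{eq:pde} on $\Lambda$ with value $x(\lambda^0)$ at $\lambda^0$.
\end{theorem}

\subsection{Semialgebraic Sets}

We use two standard facts; see \citet[Chapters~3 and~7]{dries}.
\begin{itemize}
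\item[(S1)] For any order of the coordinates, a semialgebraic set is a finite union of cylindrical cells. Fixing the leading coordinates in a cell leaves a cell or the empty set. In a bounded cell, each coordinate either equals a continuous semialgebraic function of the preceding coordinates or ranges strictly between two such functions.
\item[(S2)] For a semialgebraic family of real functions on intervals there is a number $N$ such that the domain of each member splits into at most $N$ intervals, in whose interiors the function is $C^1$ and monotone (possibly constant).
\end{itemize}

\subsection{Continuation Methods and Related Work}

Continuation along Pareto critical points under a rank condition is developed by \citet{hillermeier}. \citet{hamada} prove smooth dependence on the weights for strongly convex objectives, and \citet{liu} analyze integration schemes for strongly convex solution paths. That $F$ is conserved along solutions of \eqref{eq:pde} was used by \citet{bolten} and \citet{loehken}. Our uniqueness proof is their argument. The new part is existence.

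Several works allow some degeneracy. \citet{schuetze} adapt a predictor--corrector method to Pareto sets of deficient dimension, and \citet{manoj} continue through points where the weight diverges. In bilevel optimization, \citet{arbel} and \citet{masiha} treat singular Hessians under Morse--Bott or Polyak--\L ojasiewicz conditions, which keep the Hessian nondegenerate transversally to the solution set. We impose no such condition.

In the objective space, \citet{klemenc} show that almost every weight determines a single objective vector. The derivative of this vector is a second derivative of a marginal function, a subject with a longer history. \citet{kiselman} proved that marginals of convex functions of two variables with Lipschitz Hessian are twice differentiable, and \citet{sedykh} showed that more variables require further assumptions. \citet{ancona} characterized convexity and $C^{1,1}$ regularity of marginal functions by derivatives at the minimizers, and expressed the second derivative in the $C^{1,1}$ case. Section~\ref{sec:front} proves statements of this kind for \eqref{eq:pde}. We claim no priority where they overlap with these papers, and our main theorem does not depend on them.

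Our methods also have precedents. Defining solutions by approximation follows the strong extensions of \citet{friedrichs}. Replacing a smooth map by Taylor polynomials on small cubes and applying semialgebraic bounds is the method of \citet{yomdin} for Sard-type theorems. The counterexamples build on \citet{whitney35}.

\section{Pareto Front Tracing with Singular Hessians}\label{sec:tracing}

We first define and characterize the solutions of \eqref{eq:pde}, and then prove the global theorem. Afterwards we turn to the objective space.

\subsection{Existence and Uniqueness for the PDE System}

\paragraph{Generalized Solutions}
Tracing methods integrate \eqref{eq:pde} along segments $\lambda(t)=\bar\lambda+t\nu$, $t\in[0,1]$. The \emph{defect} of an absolutely continuous curve $\xi\colon[0,1]\to\R^n$ along such a segment is
\[
\dfc(\xi)=\int_0^1\big|H(\xi(t),\lambda(t))\,\xi'(t)+B(\xi(t))\,\nu\big|\,dt .
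\]
By the chain rule, this is the total variation of $t\mapsto F(\xi(t),\lambda(t))$. Below, $\U\subseteq\Lambda$ is open and connected.

\begin{definition}\label{def:solution}
A continuous map $x\colon\U\to\R^n$ is a \emph{generalized solution} of \eqref{eq:pde} if, for every segment $\lambda(\cdot)$ in $\U$, there are absolutely continuous curves $\xi_j$ that converge uniformly to $x(\lambda(\cdot))$ and satisfy $\dfc(\xi_j)\to0$.
\end{definition}

Every $C^1$ solution is a generalized solution. The next lemma gives a partial converse.

\begin{lemma}\label{lem:conserved}
If $x$ is a generalized solution on $\U$, then $F(x(\lambda),\lambda)$ is constant. The map $x$ satisfies \eqref{eq:pde} wherever it is differentiable, and it is $C^1$ near every $\lambda$ at which $H(x(\lambda),\lambda)$ is invertible.
\end{lemma}

\begin{proof}
We have $|F(\xi_j(1),\lambda(1))-F(\xi_j(0),\lambda(0))|\le\dfc(\xi_j)$. In the limit, $F(x(\lambda),\lambda)$ takes equal values at the ends of every segment in $\U$, so it is constant. The other claims follow from the chain rule and, as $x$ is continuous, from the implicit function theorem.
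\end{proof}

\paragraph{Existence Along Continuous Branches}
A continuous branch on which $F$ is constant may have infinite length. Nearby curves then have to be long, and $F$ may oscillate many times along them. We avoid this by following the branch through sets on which a polynomial approximation of $F$ is nearly constant. The next lemma provides paths with boundedly many oscillations in such sets.

\begin{lemma}\label{lem:cells}
There is a number $N=N(n)$ with the following property. Let $Q\subset\R^n$ be a closed axis-parallel cube, $\eta\ge0$, and $P\colon\R^{1+n}\to\R^n$ a polynomial map of degree at most $n+1$. Then
\[
Z=\{(t,\xi)\in[0,1]\times Q:\ |P(t,\xi)|\le\eta\}
\]
is a union of at most $N$ cells. Any two points $(t_0,\xi_0)$ and $(t_1,\xi_1)$ of one cell with $t_0<t_1$ are joined within that cell by the graph of an absolutely continuous map $\zeta\colon[t_0,t_1]\to Q$. Moreover, $[t_0,t_1]$ splits into at most $N$ intervals on which all components of $\zeta$ and of $P(\cdot,\zeta(\cdot))$ are monotone.
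\end{lemma}

\begin{proof}
Collect $\eta$, the coefficients of $P$, and the center and side of $Q$ in a vector $\pi$. The set of all $(\pi,t,\xi)$ with $(t,\xi)\in Z$ is semialgebraic and depends only on $n$. Decompose it by (S1), with the coordinates in this order. Fixing $\pi$ decomposes $Z$ into a bounded number of bounded cells.

Fix a cell. Each coordinate of $\xi$ has the form $\alpha$ or $(1-\theta)\alpha+\theta\beta$ with $\theta\in(0,1)$, where $\alpha<\beta$ are continuous semialgebraic functions of $\pi$, $t$ and the preceding coordinates. Interpolate each $\theta$ affinely in $t$ between its values at the two given points. Coordinate by coordinate, this defines a continuous map $\zeta$ whose graph lies in the cell.

These maps form finitely many semialgebraic families, parameterized by $\pi$ and the end points. Apply (S2) to the $2n$ components of $\zeta$ and $P(\cdot,\zeta(\cdot))$ and take a common refinement. Finally, a continuous monotone function on a compact interval that is $C^1$ in the interior is absolutely continuous.
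\end{proof}

\begin{theorem}\label{thm:local}
Let $f\in C^{n+1}$. A continuous map $x\colon\U\to\R^n$ is a generalized solution of \eqref{eq:pde} if and only if $F(x(\lambda),\lambda)$ is constant. In particular, every continuous branch of stationary points of $f_\lambda$ is a generalized solution.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:conserved}. Conversely, let $F(x(\lambda),\lambda)=c$ on $\U$. Fix a segment and put
\[
z(t)=x(\lambda(t)),\qquad G(t,\xi)=F(\xi,\lambda(t))-c=a(\xi)+t\,b(\xi).
\]
Then $a,b\in C^n$ and $G(t,z(t))=0$.

Given $\rho>0$, split $[0,1]$ into finitely many closed intervals $I$ with $\operatorname{diam}z(I)\le\rho$. Fix one of them. We construct absolutely continuous curves $\xi$ on $I$ that agree with $z$ at both ends, satisfy $|\xi-z|\le2\rho$, and make the variation of $G(t,\xi(t))$ arbitrarily small. Concatenating these curves and letting $\rho\to0$ proves the theorem.

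\emph{Step 1: Covering the branch by cells.}
Enclose $z(I)$ in a cube $Q_0$ of side $\ell$. Divide $Q_0$ into $(\ell/\delta)^n$ closed cubes $Q$ of side $\delta\le\rho/\sqrt n$. Let $P_Q(t,\xi)=a_Q(\xi)+t\,b_Q(\xi)$, where $a_Q$ and $b_Q$ are the Taylor polynomials of degree $n$ at the center of $Q$. The $n$-th derivatives of $a$ and $b$ are uniformly continuous on $Q_0$. Hence there is $\eta=\eta(\delta)=o(\delta^n)$ such that, on every set $[0,1]\times Q$,
\begin{equation}\label{eq:taylor}
|G-P_Q|\le\eta,\qquad|\partial_t(G-P_Q)|\le\eta,\qquad|D_\xi(G-P_Q)|\le\eta/\delta .
\end{equation}
The graph of $z$ over $I$ is therefore covered by the sets $\{(t,\xi)\in[0,1]\times Q:|P_Q|\le\eta\}$. By Lemma~\ref{lem:cells}, it is covered by $K\le N(\ell/\delta)^n$ cells.

\emph{Step 2: The cost of crossing one cell.}
Let $\zeta$ be a path from Lemma~\ref{lem:cells}. By piecewise monotonicity, its length is at most $nN\delta$, and the variation of $P_Q$ along it is at most $2nN\eta$. By \eqref{eq:taylor}, the variation of $G-P_Q$ along it is at most $\eta+(\eta/\delta)nN\delta$. So the variation of $G$ along $\zeta$ is at most $(3nN+1)\eta$.

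\emph{Step 3: Using each cell at most once.}
Fix $\gamma>0$ and put $t_0=\min I$. Given $t_j<\max I$, choose a cell $C_j$ containing $(t_j,z(t_j))$ and let
\[
\sigma_j=\sup\{t\in I:(t,z(t))\in C_j\}.
\]
Pick $s_j\in I$ with $s_j\ge t_j$, $s_j>\sigma_j-\gamma$ and $(s_j,z(s_j))\in C_j$. Set $t_{j+1}=\min\{s_j+\gamma,\max I\}$. If $t_{j+1}<\max I$, then $t_{j+1}>\sigma_j$, so $C_j$ is never chosen again. Thus $\max I$ is reached after at most $K$ steps.

On $[t_j,s_j]$, let $\xi$ be the path in $C_j$ from $z(t_j)$ to $z(s_j)$. On $[s_j,t_{j+1}]$, let $\xi$ interpolate affinely between $z(s_j)$ and $z(t_{j+1})$. Intervals of length zero are omitted. Pieces of the first kind stay within $\sqrt n\,\delta\le\rho$ of $z(t_j)$, and pieces of the second kind stay in the convex hull of $z(I)$. Hence $|\xi-z|\le2\rho$.

Let $L$ be a Lipschitz constant of $G$ on $[0,1]\times Q_0$, and let $\omega$ be the modulus of continuity of $z$. The variation of $G$ along $\xi$ is at most
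\[
N(\ell/\delta)^n(3nN+1)\,\eta(\delta)+KL\,\big(\gamma+\omega(\gamma)\big).
\]
The first term tends to zero as $\delta\to0$. For fixed $\delta$, the second tends to zero as $\gamma\to0$.
\end{proof}

Section~\ref{sec:sharp} shows that $C^{n+1}$ cannot be replaced by $C^n$ for any $n\ge2$, even for branches of global minimizers.

\paragraph{Global Pareto Tracing}
We can now state the main result. For convex problems, an energy estimate takes the place of the additional smoothness.

\begin{theorem}\label{thm:global}
For every $\lambda\in\Lambda$, let $f_\lambda$ attain its minimum at $x(\lambda)$ and have no other stationary point. Suppose that at least one of the following holds:
\begin{itemize}
\item[(i)] $f\in C^{n+1}$;
\item[(ii)] $f_1,\dots,f_p$ are convex;
\item[(iii)] $H(x(\lambda),\lambda)$ is invertible for all $\lambda\in\Lambda$.
\end{itemize}
Then, for any $\lambda^0\in\Lambda$, the map $x$ is the unique generalized solution of \eqref{eq:pde} on $\Lambda$ with value $x(\lambda^0)$ at $\lambda^0$. All its values are Pareto optimal. It is a classical $C^1$ solution near every weight at which $H(x(\lambda),\lambda)$ is invertible.
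\end{theorem}

\begin{proof}
We first show that $x$ is continuous. Fix $\bar\lambda$ and $r>0$. Since $x(\bar\lambda)$ is the only minimizer, $f_{\bar\lambda}>f_{\bar\lambda}(x(\bar\lambda))$ on the sphere of radius $r$ about $x(\bar\lambda)$. By compactness, $f_\lambda>f_\lambda(x(\bar\lambda))$ on this sphere for $\lambda$ near $\bar\lambda$. So $f_\lambda$ has a stationary point inside the sphere, and this point is $x(\lambda)$.

In case (i), Theorem~\ref{thm:local} now shows that $x$ is a generalized solution. In case (iii), it is a $C^1$ solution by the implicit function theorem.

In case (ii) we use Tikhonov regularization. Fix a segment $\lambda(t)=\bar\lambda+t\nu$ and put $z(t)=x(\lambda(t))$. For $\varepsilon>0$, let $\xi_\varepsilon(t)$ be the minimizer of $f_{\lambda(t)}+\frac\varepsilon2|\cdot|^2$. Comparison with $z(t)$ gives $|\xi_\varepsilon(t)|\le|z(t)|$, and
\begin{equation}\label{eq:tikhonov}
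F(\xi_\varepsilon(t),\lambda(t))+\varepsilon\,\xi_\varepsilon(t)=0.
\end{equation}
If $\varepsilon_j\to0$ and $t_j\to t$, every cluster point of $\xi_{\varepsilon_j}(t_j)$ is stationary for $f_{\lambda(t)}$ and hence equals $z(t)$. Thus $\xi_\varepsilon\to z$ uniformly.

Since $H+\varepsilon I\succeq\varepsilon I$, the curve $\xi_\varepsilon$ is $C^1$, and \eqref{eq:tikhonov} yields $(H+\varepsilon I)\xi_\varepsilon'=-B\nu$. Consequently,
\[
\varepsilon|\xi_\varepsilon'|^2\le-(\xi_\varepsilon')^\top B(\xi_\varepsilon)\,\nu=-\frac{d}{dt}\,\nu^\top g(\xi_\varepsilon).
\]
The curves are uniformly bounded, so $\varepsilon\int_0^1|\xi_\varepsilon'|^2\,dt\le C$ with $C$ independent of $\varepsilon$. Therefore
\[
\dfc(\xi_\varepsilon)=\varepsilon\int_0^1|\xi_\varepsilon'|\,dt\le\sqrt{C\varepsilon}\to0 .
\]

Finally, let $\tilde x$ be a generalized solution with $\tilde x(\lambda^0)=x(\lambda^0)$. Lemma~\ref{lem:conserved} gives $F(\tilde x(\lambda),\lambda)=0$ on $\Lambda$, so $\tilde x=x$. The same lemma gives the regularity statement. Pareto optimality holds because $x(\lambda)$ minimizes $f_\lambda$.
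\end{proof}

The hypotheses of Theorem~\ref{thm:source} imply uniqueness of the stationary point and both (ii) and (iii). Theorem~\ref{thm:global} then returns its full conclusion.

\begin{remark}
If $f\in C^{n+1}$ and other stationary points are present, every continuous selection of minimizers is still a generalized solution by Theorem~\ref{thm:local}. Uniqueness can then fail. For $n=1$, $p=2$ and $f_\lambda(x)=x^4+(\frac12-\lambda)x^2$, the two selections $\pm(\max\{\lambda-\frac12,0\}/2)^{1/2}$ agree for $\lambda\le\frac12$.
\end{remark}

\subsection{The PDE System in the Objective Space}\label{sec:front}

Even if $x$ has no derivative, the linear system in \eqref{eq:pde} can give the derivative of the front. In this subsection, each $f_\lambda$ attains its minimum, and $x(\lambda)$ is an arbitrary, possibly discontinuous, choice of minimizers. Put
\[
y(\lambda)=f(x(\lambda)),\qquad v(\lambda)=f_\lambda(x(\lambda)).
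\]
We say that the \emph{front equation holds at $\lambda$} if $y$ is differentiable at $\lambda$ and some $U\in\R^{n\times d}$ satisfies
\begin{equation}\label{eq:front}
H(x(\lambda),\lambda)\,U=-B(x(\lambda)),\qquad Dy(\lambda)=Df(x(\lambda))\,U .
\end{equation}
Every solution of the first equation then satisfies the second. Indeed, $Hw=0$ implies $B^\top w=-U^\top Hw=0$. Since $\nabla f_p=-B\lambda$ at $x(\lambda)$, this gives $Df\,w=0$.

\paragraph{A Chain Rule for Irregular Curves}
We start with the decomposition lemma of \citet{morse}, with an additional parameter as in \citet{moreira}. We include the proof of the version that we need.

\begin{lemma}\label{lem:morse}
Let $r,m,k\ge0$, let $W\subseteq\R^r\times\R^m$ be open, and let $S\subseteq W$. There are countably many $C^1$ maps $\varphi_j(a,\zeta)=(a,\psi_j(a,\zeta))$ from open subsets of $\R^r\times\R^{m_j}$ into $W$, with $m_j\le m$, and subsets $S_j$ of their domains, such that $S=\bigcup_j\varphi_j(S_j)$ and the following holds. If $u\in C^k(W)$ vanishes on $S$ and $(a,\zeta)\in S_j$, then
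\[
u(\varphi_j(a,\zeta'))=o(|\zeta'-\zeta|^k)\qquad\text{as }\zeta'\to\zeta .
\]
\end{lemma}

\begin{proof}
We use induction on $m+k$. If $m=0$ or $k=0$, take the identity. Otherwise, write points of $W$ as $(a,\xi)$. Let $S'$ be the set of points of $S$ at which some $C^k$ function vanishing on $S$ has nonzero $\xi$-derivative.

Apply the case $(m,k-1)$ to $S\setminus S'$. If $u\in C^k$ vanishes on $S$, then $D_\xi u$ vanishes on $S\setminus S'$. So $D_\zeta(u\circ\varphi_j)(a,\zeta')=o(|\zeta'-\zeta|^{k-1})$, and integration from $\zeta$ to $\zeta'$ gives the claim for these pieces.

Near a point of $S'$, the implicit function theorem places $S$ in the image of a $C^k$ map $\chi(a,\zeta)=(a,\chi_0(a,\zeta))$ into $W$, defined on an open subset of $\R^r\times\R^{m-1}$. Countably many such images cover $S'$. Apply the case $(m-1,k)$ to each $\chi^{-1}(S)$ and compose the resulting maps with $\chi$.
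\end{proof}

\begin{lemma}\label{lem:null}
Let $E\subseteq\R$, $k\ge1$, and let $\zeta\colon E\to\R^k$ be any map. For almost every $t\in E$ there are $t_l\in E\setminus\{t\}$ with $t_l\to t$ and $|\zeta(t_l)-\zeta(t)|^k=O(|t_l-t|)$.
\end{lemma}

\begin{proof}
If $t$ has no such sequence, then for each $\varepsilon>0$ we have
\begin{equation}\label{eq:null}
|t'-t|\le\varepsilon\,|\zeta(t')-\zeta(t)|^k
\end{equation}
for all $t'\in E$ near $t$. So the exceptional set is a countable union of sets $T$ such that $\zeta(T)$ lies in a unit cube and \eqref{eq:null} holds with $\varepsilon=1$ for all $t,t'\in T$.

Fix $T$ and $\varepsilon$. Let $T_l$ consist of those $t\in T$ for which \eqref{eq:null} holds whenever $t'\in T$ and $|\zeta(t')-\zeta(t)|\le\sqrt k/l$. These sets increase to $T$, because closeness of $\zeta(t')$ to $\zeta(t)$ forces closeness of $t'$ to $t$. Dividing the unit cube into $l^k$ equal cubes splits $T_l$ into $l^k$ sets of diameter at most $\varepsilon k^{k/2}l^{-k}$. So each $T_l$, and hence $T$, has outer measure at most $\varepsilon k^{k/2}$. Let $\varepsilon\to0$.
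\end{proof}

\begin{lemma}\label{lem:chain}
Let $\Phi$ be a $C^k$ map between Euclidean spaces, $k\ge1$. Let $\gamma$ be a map on an interval that is differentiable at each point of a set $E$. For $t\in E$, let $w(t)$ be any point with $\Phi(w(t))=\gamma(t)$ and $\dim\ker D\Phi(w(t))\le k$. Then $\gamma'(t)$ lies in the range of $D\Phi(w(t))$ for almost every $t\in E$.
\end{lemma}

\begin{proof}
We may split $E$ into countably many parts. So assume that $D\Phi$ has constant rank $r$ on $S=w(E)$, and that $S$ lies in one $C^k$ chart $(a,\xi)\in\R^r\times\R^m$ in which $a$ consists of $r$ components of $\Phi$. Then $m\le k$, and $D_\xi\Phi=0$ on $S$.

Apply Lemma~\ref{lem:morse} with $k-1$ in place of $k$. After another splitting, $w(t)=\varphi_j(a(t),\zeta(t))$ with $(a(t),\zeta(t))\in S_j$ for a single $j$. The map $\Theta=\Phi\circ\varphi_j$ is $C^1$. The entries of $D_\xi\Phi$ are $C^{k-1}$ and vanish on $S$, so integration gives
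\[
\Theta(a(t),\zeta')-\Theta(a(t),\zeta(t))=o(|\zeta'-\zeta(t)|^k).
\]
Regard $\R^{m_j}$ as a subspace of $\R^k$, and take $t$ and $t_l$ as in Lemma~\ref{lem:null}. As $a$ consists of components of $\gamma$, it is differentiable at $t$. Changing first $a$ and then $\zeta$, we obtain
\[
\gamma(t_l)-\gamma(t)=D_a\Theta(a(t),\zeta(t))\,a'(t)\,(t_l-t)+o(|t_l-t|).
\]
Hence $\gamma'(t)=D_a\Theta\,a'(t)$, which lies in the range of $D\Phi(w(t))$.
\end{proof}

\paragraph{The Derivative of the Front}
The function $v$ is concave, being a minimum of affine functions. The following is a standard property of supergradients.

\begin{lemma}\label{lem:expansion}
Suppose that $v(\lambda+\nu)=v(\lambda)+s^\top\nu+\frac12\nu^\top A\nu+o(|\nu|^2)$ with $A$ symmetric. Then, for every choice of minimizers, $g(x(\lambda))=s$, and $y$ is differentiable at $\lambda$ with $D(g\circ x)(\lambda)=A$ and $D(f_p\circ x)(\lambda)=-\lambda^\top A$.
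\end{lemma}

\begin{proof}
For $\mu,\mu'\in\Lambda$ we have $v(\mu')\le v(\mu)+g(x(\mu))^\top(\mu'-\mu)$. Taking $\mu=\lambda$ gives $g(x(\lambda))=s$. Now take $\mu=\lambda+\nu$ and $\mu'=\mu+\theta|\nu|e$ with $|e|=1$ and $0<\theta\le1$. Uniformly in $e$, the expansion gives
\[
\big(g(x(\lambda+\nu))-s-A\nu\big)^\top e\ge-\big(\theta|A|+o(1)/\theta\big)|\nu| .
\]
As $\theta$ and $e$ are arbitrary, $D(g\circ x)(\lambda)=A$. The last claim follows from $f_p(x(\mu))=v(\mu)-\mu^\top g(x(\mu))$.
\end{proof}

\begin{theorem}\label{thm:front}
\emph{(a)} Suppose that $\dim(\ker H\cap\ker Df)\le m$ at all pairs $(x(\lambda),\lambda)$, and that $f\in C^k$ with $k=\max\{2,\min\{m+1,n\}\}$. Then the front equation holds at almost every $\lambda\in\Lambda$. In particular, $k=\max\{2,n\}$ is always sufficient.

\emph{(b)} Suppose that the $f_i$ are convex with locally Lipschitz Hessians and that each $f_\lambda$ has a unique minimizer. Then the front equation holds at every $\lambda$ at which $HU=-B$ is solvable.
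\end{theorem}

\begin{proof}
(a) By the theorem of \citet{alexandrov}, a finite concave function on an open convex set has a second-order expansion almost everywhere. So Lemma~\ref{lem:expansion} applies on a Borel set $\Lambda'$ of full measure. On $\Lambda'$, both $y$ and $Dy$ are determined by limits of difference quotients of $v$. They are therefore Borel and independent of the choice of minimizers.

Fix $i\le d$. Let $N_i$ be the set of $\lambda\in\Lambda'$ for which $f_\lambda$ has a minimizer $\xi$ with $\dim(\ker H\cap\ker Df)\le m$ such that
\begin{equation}\label{eq:column}
H(\xi,\lambda)u=-B(\xi)e_i,\qquad Df(\xi)u=\partial_iy(\lambda)
\end{equation}
has no solution $u$. As a projection of a Borel set, $N_i$ is Lebesgue measurable. By Fubini's theorem, it suffices to show that $E=\{t:\lambda(t)\in N_i\}$ is null for each line $\lambda(t)=\bar\lambda+te_i$.

For $t\in E$, choose such a minimizer $\xi(t)$, and put
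\[
\Phi(\xi,\lambda)=(F(\xi,\lambda),\lambda,f(\xi)),\qquad w(t)=(\xi(t),\lambda(t)),\qquad\gamma(t)=(0,\lambda(t),y(\lambda(t))).
\]
Then $\Phi\in C^{k-1}$, $\Phi(w(t))=\gamma(t)$, and $\ker D\Phi=(\ker H\cap\ker Df)\times\{0\}$. System \eqref{eq:column} is solvable exactly when $\gamma'(t)$ lies in the range of $D\Phi(w(t))$. By Lemma~\ref{lem:chain}, the $t\in E$ at which the kernel has dimension at most $k-1$ form a null set.

At any other $t\in E$ the dimension lies between $k$ and $m$. By the definition of $k$, it then equals $n=k$. So $Df(\xi(t))=0$ and $B(\xi(t))=0$. Lemma~\ref{lem:chain}, applied to $f\in C^n$ itself, gives $\partial_iy(\lambda(t))=0$ for almost all these $t$. For them $u=0$ would solve \eqref{eq:column}. Hence $E$ is null.

(b) The map $x$ is continuous by Theorem~\ref{thm:global}. Let $HU=-B$ at $(x(\lambda),\lambda)$, and put $\xi=x(\lambda)+U\nu$. Since the Hessians are locally Lipschitz, $F(\xi,\lambda+\nu)=O(|\nu|^2)$. By convexity,
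\[
0\le f_{\lambda+\nu}(\xi)-v(\lambda+\nu)\le|F(\xi,\lambda+\nu)|\,|\xi-x(\lambda+\nu)|=o(|\nu|^2).
\]
With the symmetric matrix $A=B^\top U=-U^\top HU$, Taylor's formula gives
\[
f_{\lambda+\nu}(\xi)=v(\lambda)+g(x(\lambda))^\top\nu+\tfrac12\nu^\top A\nu+o(|\nu|^2).
\]
So Lemma~\ref{lem:expansion} applies. Since $A=Dg\,U$ and $-\lambda^\top A=\nabla f_p^\top U$, we obtain \eqref{eq:front}.
\end{proof}

An almost everywhere derivative does not determine $y$, which may jump. In the convex case, rescaling the objectives makes the front recoverable by integration.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:front}(b), the objectives $\hat f_i=e^{f_i}$ satisfy the same assumptions and have the same set $\{x(\lambda):\lambda\in\Lambda\}$ of weighted sum minimizers. Their front map $\hat y$ is locally Lipschitz and satisfies the front equation at every weight.
\end{corollary}

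\begin{proof}
A convex function with a unique minimizer is coercive, and $\hat f_\lambda\ge e^{f_\lambda}$. So the convex function $\hat f_\lambda$ attains its minimum. A point $\xi$ minimizes it exactly when $\xi=x(\mu)$ with $\mu_i$ proportional to $\lambda_ie^{f_i(\xi)}$, and every $\mu\in\Lambda$ arises in this way. Two minimizers have equal objective vectors because $\exp$ is increasing and strictly convex. They thus have the same $\mu$ and coincide.

For each $i$ we have $\hat H\succeq\lambda_ie^{-f_i}\nabla\hat f_i\nabla\hat f_i^\top$. Hence $\hat B\hat B^\top\preceq\kappa\hat H$ with $\kappa$ locally bounded. This makes $\hat HU=-\hat B$ solvable, with $|U^\top\hat HU|\le\kappa$. By Theorem~\ref{thm:front}(b) and its proof, $\hat y$ is everywhere differentiable with locally bounded derivative.
\end{proof}

\section{Pareto Front Tracing by Numerical Integration}\label{sec:numerics}

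For convex problems, the generalized solution can be computed without corrector steps.

\subsection{A Damped Euler Scheme}

Let $K\subset\Lambda$ be compact. Consider weights $\lambda^0,\dots,\lambda^J\in K$ whose increments $\nu_j=\lambda^{j+1}-\lambda^j$ have length $h$, with $Jh\le1$. Assume that the path consists of at most $d$ legs, on each of which $\nu_j$ is constant. The coordinate paths of \citet{loehken} have this form. We damp the Euler method in the manner of Levenberg and Marquardt (see \citealp{attouch}, for related continuous dynamics):
\begin{equation}\label{eq:euler}
\xi^{j+1}=\xi^j-\big(H(\xi^j,\lambda^j)+\sqrt h\,I\big)^{-1}B(\xi^j)\,\nu_j .
\end{equation}

\subsection{Error Analysis}

The Runge--Kutta bounds of \citet{loehken} involve a Lipschitz constant of $H^{-1}B$. The following bound has lower order, but it holds even if $H$ is singular on the whole Pareto set. It also covers inexact initial values.

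\begin{theorem}\label{thm:euler}
Under the assumptions of Theorem~\ref{thm:front}(b), there are $C,h_0,r_0>0$, depending only on $f$ and $K$, such that $h\le h_0$ and $|F(\xi^0,\lambda^0)|\le r_0$ imply
\[
|F(\xi^j,\lambda^j)|\le|F(\xi^0,\lambda^0)|+C\sqrt h,\qquad j=0,\dots,J.
\]
Moreover, $\max_j|\xi^j-x(\lambda^j)|\to0$ as $h\to0$ and $F(\xi^0,\lambda^0)\to0$.
\end{theorem}

\begin{proof}
For $\rho>0$, let $r(\rho)$ be the minimum of $(f_\lambda(x(\lambda)+\rho e)-v(\lambda))/\rho$ over $\lambda\in K$ and $|e|=1$. It is positive, because the minimizers are unique and $x$ is continuous. By convexity, for $\lambda\in K$,
\begin{equation}\label{eq:close}
|F(\xi,\lambda)|<r(\rho)\quad\Longrightarrow\quad|\xi-x(\lambda)|<\rho .
\end{equation}
Put $r_0=r(1)/2$, $R=1+\max_K|x|$, $\varepsilon=\sqrt h$ and $\Delta_j=\xi^{j+1}-\xi^j$. Then $|\xi^0|\le R$. Constants below depend only on $R$ and on $f$ in the ball of radius $R+1$.

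Assume inductively that $|\xi^j|\le R$ for all $j<l$. For these $j$ and small $h$, we have $|\Delta_j|\le Ch/\varepsilon\le1$. By \eqref{eq:euler} and Taylor's formula,
\[
\varepsilon|\Delta_j|^2\le-\Delta_j^\top B(\xi^j)\nu_j\le\nu_j^\top\big(g(\xi^j)-g(\xi^{j+1})\big)+Ch|\Delta_j|^2 .
\]
The first term on the right telescopes on each leg. Hence $(\varepsilon-Ch)\sum_{j<l}|\Delta_j|^2\le Ch$, and so $\sum_{j<l}|\Delta_j|^2\le C\varepsilon$ for small $h$. Next, \eqref{eq:euler} gives
\[
F(\xi^{j+1},\lambda^{j+1})-F(\xi^j,\lambda^j)=-\varepsilon\Delta_j+O(|\Delta_j|^2+h^2).
\]
Summing over $j<l$, we find
\[
|F(\xi^l,\lambda^l)-F(\xi^0,\lambda^0)|\le\varepsilon|\xi^l-\xi^0|+C(\varepsilon+h)\le C'\sqrt h,
\]
with $C'$ independent of $l$. If $C'\sqrt h<r_0$, then \eqref{eq:close} yields $|\xi^l|\le R$, which completes the induction. Convergence also follows from \eqref{eq:close}.
\end{proof}

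\section{Examples}\label{sec:examples}

\subsection{A WFG Test Problem}

The problem $\mathrm{WFG}_c$ of \citet{loehken} lies outside Theorem~\ref{thm:source}, although they trace it numerically. After a diffeomorphism from $\R^2$ onto $(0,\pi/2)^2$, its weighted sums are
\[
f_\lambda=(1-\cos\theta_1)\,a(\theta_2)+6\lambda_3(1-\sin\theta_1),\qquad a(\theta_2)=2\lambda_1(1-\cos\theta_2)+4\lambda_2(1-\sin\theta_2)>0 .
\]
Stationarity means $\tan\theta_2=2\lambda_2/\lambda_1$ and $\tan\theta_1=6\lambda_3/a(\theta_2)$, which determines one point. Minimizing first in $\theta_2$ and then in $\theta_1$ shows that it is the global minimizer. The Hessian there is diagonal with positive entries. So Theorem~\ref{thm:global} gives a classical solution on all of $\Lambda$.

\subsection{Smooth Convex Problems with Irregular Pareto Sets}\label{sec:rough}

Let $\phi\colon\R^d\to\R$ be bounded and uniformly continuous. We construct strictly convex $C^\infty$ objectives on $\R^d\times\R$ with
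\[
x(\lambda)=(\lambda,\phi(\lambda)).
\]

By mollifying and shifting $\phi$, choose smooth functions $\alpha_j\le\phi\le\beta_j$, each with bounded derivatives of every order, such that $\beta_j-\alpha_j\to0$ uniformly. Let $\theta\in C^\infty(\R)$ vanish for $s\le0$ and satisfy $\theta''(s)=e^{-s-1/s}$ for $s>0$. Then $0\le\theta'\le1$, and each higher derivative is bounded. Put
\[
T(u,s)=\sum_{j\ge1}\varepsilon_j\big[\theta(s-\beta_j(u))+\theta(\alpha_j(u)-s)\big].
\]
Choose $\varepsilon_j>0$ so small that the series converges locally uniformly with all derivatives and that $\sum_j\varepsilon_j(\sup|\nabla^2\alpha_j|+\sup|\nabla^2\beta_j|)\le\frac12$.

Then $T\ge0$, and $T$ vanishes exactly on the graph of $\phi$. The second derivative of $T$ in a direction $(w,\sigma)$ is at least $-\frac12|w|^2$, and $\partial_s^2T>0$ for $s\ne\phi(u)$. Hence $f_p=\frac12|u|^2+T$ and $f_i=f_p-u_i$, $i\le d$, are strictly convex. The minimizer of $f_\lambda=\frac12|u|^2-\lambda^\top u+T$ is $(\lambda,\phi(\lambda))$.

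Now let $p=2$ and let $\phi$ be nowhere differentiable. An absolutely continuous solution of \eqref{eq:pde} through $(x(\lambda^0),\lambda^0)$ would conserve $F$ and thus equal $x$. So no such solution exists on any interval. Theorems~\ref{thm:global} and~\ref{thm:euler} nevertheless apply.

\subsection{Optimality of the Smoothness Assumptions}\label{sec:sharp}

\paragraph{Theorem~\ref{thm:local} Fails for $C^n$ Objectives}
Let $n\ge2$. \citet{whitney35} constructed an arc $\Gamma=z([0,1])\subset\R^n$ and a function $W\in C^{n-1}(\R^n)$ with $W(z(0))\neq W(z(1))$ whose derivatives of orders $1,\dots,n-1$ vanish on $\Gamma$. We build objectives for which the defect of a curve bounds the increment of $W$ along it.

Let $\rho$ be the distance to $\Gamma$. Taylor's formula gives $|\nabla W|=o(\rho^{n-2})$ as $\rho\to0$. So there are positive numbers $\omega_j\to0$, $j\ge0$, with $\omega_j/2\le\omega_{j+1}\le\omega_j$ and
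\[
|\nabla W|\le\omega_j2^{-j(n-2)}\quad\text{on }\{\rho\le2^{1-j}\}.
\]
Take smooth functions $\chi_j\ge0$, supported in $\{2^{-j-1}<\rho<2^{1-j}\}$, with $|D^l\chi_j|\le C_l2^{jl}$ and $\sum_{j\ge0}\chi_j=1$ on $\{0<\rho\le1\}$. For a large constant $L$, define
\[
f_1(x)=f_2(x)=\sum_{j\ge0}\omega_j2^{-jn}\chi_j(x)\sum_{i=1}^n\big(1+\cos(2^jLx_i)\big).
\]
Derivatives of order $l\le n$ are $o(\rho^{n-l})$, so $f\in C^n$. All points of $\Gamma$ are global minimizers.

Let $2^{-j-1}<\rho(\bar x)\le2^{-j}$, and put $Q(\bar x)=\{x:\max_i|x_i-\bar x_i|\le2\pi2^{-j}/L\}$ and $\mu_j=\omega_j2^{-j(n-1)}$. For large $L$ this cube lies in $\{2^{-j-2}<\rho<2^{1-j}\}$. On it,
\[
\partial_if_1(x)=-L\mu_j\big[c_0\sin(2^jLx_i)+c_1\sin(2^{j+1}Lx_i)+O(1/L)\big],
\]
where $c_0=\chi_j(\bar x)$, $c_1=\chi_{j+1}(\bar x)\mu_{j+1}/\mu_j$, and the error is uniform in $\bar x$ and $j$. Note that $c_0+c_1\ge2^{-n}$.

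Along a curve in $Q(\bar x)$ from $\bar x$ to the boundary, some $x_i$ runs through a full period of this trigonometric polynomial. The polynomial has mean zero and root mean square at least $2^{-n-1}$. So the variation of $\nabla f_1$ along the curve is at least $L\mu_j(2^{-n-1}-O(1/L))$. The oscillation of $W$ on $Q(\bar x)$ is $O(\mu_j/L)$. Fix $L$ so large that the first quantity exceeds the second.

Let $\xi\colon[0,1]\to\{\rho\le1\}$ be absolutely continuous, and let $[a,b]$ be an interval on which $\xi$ avoids $\Gamma$. Cut $[a,b]$ at the first time $\xi$ reaches the boundary of $Q(\xi(a))$, and repeat from there. This gives finitely many complete pieces and one remainder, on which $W$ changes by at most $C\rho(\xi(b))$. Thus $|W(\xi(b))-W(\xi(a))|$ is at most the variation of $\nabla f_1\circ\xi$ on $[a,b]$ plus $C\rho(\xi(b))$.

Let $[a,b]$ exhaust each component of $\{t:\xi(t)\notin\Gamma\}$. The remainder term vanishes in the limit unless the component contains $1$. Since $(W\circ\xi)'=0$ almost everywhere outside these components, summation gives
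\[
|W(\xi(1))-W(\xi(0))|\le\dfc(\xi)+C\rho(\xi(1)).
\]
Hence no sequence converging uniformly to $z$ has defect tending to zero. Put $x(\lambda)=z(3\lambda-1)$ on $[\frac13,\frac23]$ and extend it by constants. This continuous branch of global minimizers is not a generalized solution.

\paragraph{The Order in Theorem~\ref{thm:front}(a) Cannot Be Lowered}
Let $m\ge2$, $s=m-\frac12$ and $q=2^{-m/s}<\frac12$. Let $\mathcal C\subset\R^m$ be the Cantor set obtained by repeatedly replacing a cube by its $2^m$ corner cubes, scaled by $q$. Reading addresses as expansions in base $2^m$ defines a surjection $\tau\colon\mathcal C\to[0,1]$. Two points first separated at level $l+1$ satisfy $|\zeta-\zeta'|\ge(1-2q)q^l$ and $|\tau(\zeta)-\tau(\zeta')|\le2^{-ml}=q^{sl}$. So $|\tau(\zeta)-\tau(\zeta')|\le C|\zeta-\zeta'|^s$.

For $a$ in the compact set $\Gamma=\{(\tau(\zeta),\zeta):\zeta\in\mathcal C\}\subset\R^{m+1}$, put $P_a(x)=\frac12(x_1-a_1)^2$. Since $s>m-1$ and $2s>m$,
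\[
D^\beta(P_a-P_b)(b)=o(|a-b|^{m-|\beta|})\quad\text{uniformly for }a,b\in\Gamma,\ |\beta|\le m .
\]
Under this condition, the extension theorem of \citet{whitney34} gives $T\in C^m(\R^{m+1})$ with Taylor polynomial $P_a$ at each $a\in\Gamma$. Off $\Gamma$, the extension combines the $P_a$ by a nonnegative partition of unity, so $T\ge0$.

Put $f_2=\frac12x_1^2+T$ and $f_1=f_2-x_1$. Any $x(\lambda)\in\Gamma$ with first coordinate $\lambda$ minimizes $f_\lambda$. There $H=2e_1e_1^\top$, $B=-e_1$ and $\dim(\ker H\cap\ker Df)=m$. Every solution of $HU=-B$ has $Dg\,U=-\frac12$, whereas $g(x(\lambda))=-\lambda$. So the front equation fails at every weight.

For $n>m+1$, add the squares of the remaining variables to both objectives. Whenever the order $k$ in Theorem~\ref{thm:front}(a) exceeds $2$, this example with $k-1$ in place of $m$ shows that $C^{k-1}$ is not enough.

\section{Conclusions}\label{sec:conclusions}

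If the minimizer of each weighted sum is its only stationary point, the tracing system determines all these Pareto optimal solutions from one of them. For $C^{n+1}$ objectives this needs neither convexity nor invertible Hessians, and for $C^2$ objectives either property suffices.

Two questions remain open. First, the $C^n$ example in Section~\ref{sec:sharp} has many minimizers. It shows that the order $n+1$ is optimal in Theorem~\ref{thm:local}, but not that it is optimal in Theorem~\ref{thm:global}(i). Second, Theorem~\ref{thm:euler} uses convexity. We do not know a comparable integration scheme for nonconvex problems with singular Hessians.

\end{document}
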